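\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Width Erases Depth: Large Deviations and Circuit Complexity in Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the likelihood is tempered by the width, a wide Bayesian network learns its kernels, and its prior acts as a complexity penalty: the large-deviation rate function. We determine what this penalty measures in deep ReLU networks with LeCun or He priors. After an explicit change of scale, it is polynomially equivalent to Boolean circuit depth. Once the width $n$ exceeds a fixed polynomial in the sample size $m$, the dimension $d$ and the number of layers $L$, the posterior concentrates on functions with circuits of polynomial size and depth $O(\log^3(mdL))$, whatever the data. When instead $m$ exceeds a polynomial in $n,d,L$, the same posterior learns every circuit that fits in the network. Width can therefore be exponentially costly: we exhibit a target that is learned from $\mathrm{poly}(L)$ samples at width $8$ and needs $2^{\Omega(L)}$ samples at infinite width.
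\end{abstract}

\section{Introduction}

With the usual likelihood, an infinitely wide Bayesian network is a Gaussian process whose kernel ignores the data. Papagiannouli, Trevisan and Zito \cite{PTZ} explain how large deviations restore feature learning. Divide the output by $\sqrt n$, where $n$ is the width, and raise the likelihood to the power $n$. The posterior then concentrates on minimizers of the loss plus the prior rate function, and the minimization selects a kernel in every layer. They propose to read the rate function as a notion of complexity.

We ask: \emph{complexity in what sense?} Deep networks are valued because they can carry out long computations, each layer building on the last. One would hope that the prior charges a function according to the size of its smallest circuit, and that tempering makes this charge insensitive to width. For fixed depth and bounded activations, Vaintrob and H\"anni \cite{VH} obtain a statement of this kind.

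We show that the picture changes when depth grows. The rate function measures circuit \emph{depth}, that is, parallel time. A wide posterior trained on $m$ examples performs only polylogarithmically many sequential steps, although a narrow network with the same prior and likelihood can use all its layers.

The starting point is a computation in \cite{PTZ}: in a linear network, the rate of an output $y$ grows only like $|y|^{2/(L+1)}$. Amplification is cheap. A network can memorize $m$ labels at a tiny amplitude and then amplify them, for about the price of a gain polynomial in $m$. The posterior never pays more than this. Our main task is to prove that everything available at this price can be computed in parallel, even though all $L$ layers are nonlinear, arbitrarily wide, and free to deviate from the prior.

\emph{Contributions.} We prove (i) a structure theorem for the prior that holds at polynomial width and large-deviation probability; (ii) a two-sided comparison of the rate function with circuit depth; (iii) a characterization, up to quasi-polynomial factors, of what the infinite-width predictor learns; (iv) an unconditional exponential separation between finite and infinite width.

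\emph{Organization.} Section~\ref{sec:set} fixes the model and Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:main} states the results. The appendix contains the proofs.

\section{A finite-width perspective on the tempered posterior}\label{sec:set}

Inputs range over a finite subset $\cX$ of the sphere $\{x\in\R^d:|x|^2=d\}$, usually the cube $\{\pm1\}^d$. Let $\sigma(t)=\sqrt a\,t_+$. A network with $L$ hidden layers of width $n$ has features and rescaled output
\begin{equation}\label{eq:net}
\phi_0(x)=\Big(\frac x{\sqrt d},1\Big),\qquad
\phi_\ell(x)=\Big(\frac{\sigma(W_\ell\phi_{\ell-1}(x))}{\sqrt n},b\Big),\qquad
H_n(x)=\ip v{\phi_L(x)}.
\end{equation}
Under the prior $\PP$, the entries of $W_1,\dots,W_L$ and $\sqrt n\,v$ are independent standard Gaussians. The last coordinate of $\phi_\ell$ generates the biases. We treat two priors, named as in \cite{SGGS}:
\begin{itemize}
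\item the \emph{ordered} prior, with $0<a<2$ and $b=1$; the case $a=1$ is the LeCun ReLU network of \cite{PTZ};
\item the \emph{critical}, or He, prior, with $a=2$ and $b=0$.
\end{itemize}
Every result below holds for both. Positive constants $c,C$ depend only on $a$ and may change from line to line.

Given $m\ge1$ examples, put $\cL(h)=\frac12\sum_{i}(h(x_i)-y_i)^2$. As in \cite{PTZ}, the posterior has density proportional to $e^{-n\cL(H_n)}$ with respect to $\PP$. The outputs $H_n$ satisfy a large deviation principle (LDP) with speed $n$ and a good rate function $I_L$ \cite{Vogel,MPPTT,PTZ}. We use it only through the general identity \cite[Theorem 4.1.18]{DZ}
\begin{equation}\label{eq:rate}
I_L(h)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}-\tfrac1n\log\PP(\|H_n-h\|_\infty<\eta).
\end{equation}
An \emph{LDP-MAP predictor} is a minimizer of $I_L+\cL$. For $n=\infty$, a statement about posterior draws means the same statement for every LDP-MAP predictor.

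Circuits are non-uniform, with AND, OR and NOT gates of fan-in at most two. For $f:\{\pm1\}^d\to\{\pm1\}$, let $\mathsf D(f)$ be the least integer $D\ge1$ such that $f$ has a circuit of depth at most $D$. Set $\alpha=2$ for the ordered prior and $\alpha=3$ for the critical one. A real function $h$ on the cube is \emph{$(B,\varepsilon)$-shallow} if, for every $t\in\R$, some circuit of size at most $e^B$ and depth at most $B^\alpha$ outputs $0$ on $\{h<t\}$ and $1$ on $\{h>t+\varepsilon\}$.

A \emph{teacher} of depth $D\ge1$ and size $S\ge2$ is a function
\[
f(x)=M_{D+1}\big(M_D\cdots(M_1(x,1))_+\cdots\big)_+
\]
in which each matrix has at most $S$ rows and entries in $[-S,S]$. For an integer $u$ we have $\mathbf 1_{u\ge0}=(u+1)_+-u_+$. Carrying all bits forward, we see that a circuit of depth $D$ with $S$ gates, even with majority gates, is a teacher of depth $D$ and size $C(S+d)$.

The network \emph{learns} $f:\cX\to\{\pm1\}$ \emph{from $m$ samples under} a distribution $P$ if the following holds. With probability at least $3/4$ over independent $x_i\sim P$, labelled by $f$, and over a posterior draw $h$, one has $P(fh\le\frac12)\le\frac1{10}$. Small mean squared error implies this inequality, so our lower bounds also apply to regression.

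\section{Learning-theoretic context and connections}\label{sec:rel}

\emph{Large deviations and kernel selection.} LDPs for Gaussian networks were established in \cite{MPT,Vogel,ABH,MPPTT}. The resulting variational problem is studied in \cite{PTZ}, and related objectives appear in \cite{DKM,LBP}. These works fix the depth and send the width to infinity. Our estimates hold at finite width, with constants independent of depth.

\emph{Robustness to width.} The closest work is \cite{VH}. At fixed depth and for bounded activations, it shows that the same targets are learnable from polynomially many samples at infinite and at polynomial width. The degrees of its polynomials grow with the depth. We show that, for ReLU networks, no such equivalence can be uniform in depth. The splitting of a layer in \cite{VH} into a few active directions and a resampled remainder is also the nearest precedent for our Lemma~\ref{lem:land}. That posteriors of moderate size generalize from small teachers is known, see for instance \cite{Buz}, and our Theorem~\ref{thm:learn}(iii) follows the standard argument.

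\emph{Norm-based complexity.} Controlling Frobenius norms forces most layers of a deep network to have nearly low rank \cite{GRS,Jac1}, and a weighted norm on residual networks is related to circuit size \cite{Jac2}. These arguments do not apply to $I_L$. A typical layer $W_\ell/\sqrt n$ has Frobenius norm about $\sqrt n$ and costs nothing. Under the critical prior it also preserves small distances to first order.

\emph{Borrowed techniques.} Our covering argument adapts the squeezing method for attractors of dissipative equations \cite{Temam}. Picard iteration is a familiar way to parallelize a recursion \cite{Shih}. The layerwise coupling follows \cite{BT}, the majority argument is from boosting \cite{Freund}, and the separating target is the sawtooth of \cite{Tel}.

\section{Wide Gaussian networks and shallow circuits}\label{sec:main}

\paragraph{The prior -- what a given rate can buy.}
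For the ordered prior, let $\rho>1$ solve $a\rho^3=1+\rho$, and set
\[
\lambda=\tfrac12\rho(\rho-1),\qquad \Lambda=\lambda-\log\tfrac{1+\rho}2>0 .
\]
The constant $\Lambda$ is the price of carrying one scalar through one layer without attenuation. For $a=1$ it is about $0.0646$. Define
\[
R_L(B)=\begin{cases}\Lambda L+L(e^{B/L}-1)&\text{(ordered)},\\ L(e^{B/L}-1)^2&\text{(critical)},\end{cases}
\qquad B_0=1+\log\big(dL\log(3|\cX|)\big).
\]
One should think of $R_L(B)$ as the price of an overall gain $e^{\Theta(B)}$. On the cube, $B_0\le C\log(2dL)$.

\begin{theorem}[Structure of the prior]\label{thm:prior}
Let $B\ge B_0$ and $e^{CB}\le n<\infty$. Outside an event of prior probability at most $e^{-nR_L(B)}$, the function $H_n$ is $e^{CB}$-Lipschitz on $\cX$ and, if $\cX$ is the cube, $(CB,e^{-B})$-shallow.
\end{theorem}

\begin{proposition}[Prior mass of a teacher]\label{prop:mass}
Let $f$ be a teacher of depth $D\le L$ and size $S$, and let $B\ge B_0+D\log(2SL)$. For nonempty $\cY\subseteq\cX$, $0<\eta\le1$ and $(|\cY|e^B/\eta)^C\le n<\infty$,
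\[
\PP\big(\max_{\cY}|H_n-f|\le\eta\big)\ge e^{-nR_L(CB)} .
\]
\end{proposition}

\emph{The rate function.} These two statements identify the scale on which $I_L$ should be read. Put $\mathcal C_L(h)=\inf\{B\ge0:I_L(h)\le R_L(B)\}$.

\begin{corollary}[The rate measures circuit depth]\label{cor:rate}
For $f:\{\pm1\}^d\to\{\pm1\}$ and every $L$,
\[
\mathsf D(f)\le C\big(\mathcal C_L(f)+\log(2dL)\big)^\alpha .
\]
If $L\ge\mathsf D(f)$, then also $\mathcal C_L(f)\le C\big(\mathsf D(f)+\log(2dL)\big)^2$.
\end{corollary}

\paragraph{The posterior -- collapse of depth.}
Write $\bar m=2mdL$. The next result makes no assumption on how the labels were generated.

\begin{theorem}[Wide posteriors are shallow]\label{thm:post}
Take any $m$ examples in $\{\pm1\}^d\times[-1,1]$ and any width $\bar m^C\le n\le\infty$. With probability at least $1-2e^{-n/(2L)}$, a posterior draw is $(C\log\bar m,1/\bar m)$-shallow.
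\end{theorem}

The reason depends on the prior. In the ordered case, all layers after the first $O(\log\bar m)$ can be replaced by a nearest-neighbour rule. In the critical case, the nonlinearity accumulated over all layers is only $O(\log\bar m)$, so the layers can be evaluated simultaneously.

\begin{theorem}[Two regimes of learning]\label{thm:learn}
Let $f:\{\pm1\}^d\to\{\pm1\}$.
\begin{enumerate}
\item[(i)] Suppose $\bar m^C\le n\le\infty$ and the network learns $f$ from $m$ samples under every $P$. Then $f$ has a circuit of size at most $\bar m^C$ and depth at most $C\log^\alpha\bar m$.
\item[(ii)] Suppose $f$ is a teacher of depth $D\le L$ and size $S$. If $m\ge(2SdL)^{CD}$ and $m^C\le n\le\infty$, the network learns $f$ under every $P$.
\item[(iii)] Suppose $n<\infty$ and $f$ is a teacher of depth at most $L$ and size at most $n$. If $m\ge(2ndL)^C$, the network learns $f$ under every $P$. This part holds for any $\cX$.
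\end{enumerate}
\end{theorem}

By (i) and (ii), \emph{a sequence of targets $f_d$ is learned under every distribution by the LDP-MAP predictor, for some quasi-polynomial $m$ and $L$, if and only if $\mathsf D(f_d)$ is polylogarithmic in $d$.} With polynomial $m$ and $L$, the learnable class lies between non-uniform $\mathsf{TC}^0$ and non-uniform $\mathsf{NC}^\alpha$. By (iii), a suitable polynomial width learns all of $\mathsf{P/poly}$.

Separating these classes is an open problem of complexity theory. For real inputs, the price of width can be proved unconditionally.

\begin{theorem}[An exponential price for width]\label{thm:sep}
Let $\cX$ consist of the points $(t,\sqrt{2-t^2})$ with $t=j2^{-L}$, $0\le j<2^L$. Give the $j$-th point the label $(-1)^j$, and let $P$ be uniform. Let $m(n)$ be the least sample size from which the network of depth $L$ and width $n$ learns this target. For $8\le n\le\infty$,
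\[
\frac{\min(n,2^L)^c}{2L}\le m(n)\le(nL)^C .
\]
\end{theorem}

\section{Conclusion}

Tempering by the width restores feature learning, but it does not restore sequential computation. The rate function of a deep ReLU network measures parallel time, and this bias is already present at polynomial width. We have not optimized the exponents, and we do not describe the transition between $m\le n^c$ and $m\ge n^C$. The proofs use homogeneity, so bounded activations such as $\tanh$ remain open.

\appendix

\section{A short guide to the tools}

Write $\gamma$ for the standard Gaussian measure on a Euclidean space, and $\mu(F)=\int F\,d\mu$. The first four facts are standard \cite{BLM}; for the fifth see \cite{BJL}.

\begin{enumerate}
\item \emph{Concentration.} A $1$-Lipschitz $F$ has variance at most $1$ under $\gamma$, and $\gamma(F>\gamma(F)+t)\le e^{-t^2/2}$. If $\gamma(A)\ge\frac12$, then $\gamma(\operatorname{dist}(\cdot,A)>t)\le e^{-t^2/2}$.
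\item \emph{Sudakov's inequality.} The image of the unit ball under a matrix $\Xi$ splits into at most $\exp(C\|\Xi\|_F^2/\eta^2)$ sets of diameter at most $\eta$.
\item \emph{Bernstein's inequality.} A mean of $n$ i.i.d.\ variables of subexponential norm $O(1)$ deviates from its expectation by more than $C(\sqrt t+t)$ with probability at most $2e^{-nt}$.
\item \emph{Entropy inequalities.} One has $\mu(F)\le\KL(\mu\|\nu)+\log\nu(e^F)$ and, for an event $A$, $\mu(A)\log(1/\nu(A))\le\KL(\mu\|\nu)+\log2$.
\item \emph{Bures distance.} For Gram matrices $\kappa,\kappa'$ of at most $N$ points, minimize $(\sum_x|\psi(x)-\psi'(x)|^2)^{1/2}$ over realizations in a common Hilbert space. This is a metric, bounded by $(N\|\kappa-\kappa'\|_{\rm op})^{1/2}$. For any realization $\psi$ in $\R^N$, the minimum is attained by some $\psi'$ in $\R^N$.
\end{enumerate}

\paragraph{Rectified features.}
Define functions of $w$ by $\Phi p=\sigma(\ip wp)$ and $\chi_p=\mathbf 1_{\ip wp>0}$. With $p_t=tp+(1-t)q$,
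\begin{equation}\label{eq:diff}
\Phi p-\Phi q=\sqrt a\,\ip w{p-q}\int_0^1\chi_{p_t}\,dt .
\end{equation}
Let $p\ne q$ and $e=(p-q)/|p-q|$. The quotient $\mathsf d_{p,q}=(\Phi p-\Phi q)^2/|p-q|^2$ is at most $a\ip we^2\int_0^1\chi_{p_t}dt$. If $p_t\neq0$, the symmetry $w\mapsto-w$ shows that, under $\gamma$, $\chi_{p_t}$ is a fair coin independent of $\ip we^2$. Hence $\gamma(\mathsf d_{p,q})\le a/2$. Jensen's inequality in $t$ gives, for $s\ge1$ and $\tau\ge0$,
\begin{equation}\label{eq:mgf}
\gamma\Big(\exp\Big[\frac{1-s^{-2}}{2a}\mathsf d_{p,q}-\tau\ip we^2\Big]\Big)
\le\frac{(s^{-2}+2\tau)^{-1/2}+(1+2\tau)^{-1/2}}2 .
\end{equation}
If $a=2$ and $p,q$ are unit vectors at angle $\theta$, then $\gamma(\Phi p\,\Phi q)=T(\cos\theta)$, where $T(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$ \cite{CS}. Thus $T'(\cos\theta)=1-\theta/\pi$, the Taylor coefficients of $T$ are nonnegative, and
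\begin{equation}\label{eq:arc}
\gamma(\mathsf d_{p,q})\le1-c|p-q| .
\end{equation}

\paragraph{Arithmetic by circuits.}
We use fixed-point numbers with $O(B)$ bits. A \emph{stage} performs $e^{O(B)}$ operations in parallel. Each operation is an arbitrary function of $O(1)$ numbers, a sum of $e^{O(B)}$ numbers, or the selection of an indexed entry from a list of that length. By table lookup and carry-save addition \cite{Weg}, a stage has size $e^{O(B)}$ and depth $O(B)$.

In dimension $e^{O(B)}$, fixed linear maps of norm $e^{O(B)}$ and Euclidean norms can be evaluated to any accuracy $e^{-O(B)}$ in $O(1)$ stages. So can the projection onto a fixed circular cone, which is determined by the axial coordinate and the norm of the transverse part.

\section{Proof of Proposition~\ref{prop:mass}}

Using one extra input coordinate, add to $\cY$ a point $x_0$ such that $\phi_0(x_0)$ has norm $\sqrt2$ and is orthogonal to all other $\phi_0(x)$. This does not change the law of $H_n$ on $\cX$. Extend linear functions of $(x,1)$ by zero at $x_0$, so that $f(x_0)=0$. Put $N=|\cY|+1$.

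\subsection{Ideal networks}

An \emph{ideal layer} is a pair $(\mu,A)$, where $\mu$ is a law on $\R^N$ and $A$ is a matrix with $N$ columns. Its cost is $\KL(\mu\|\gamma)+\frac12\|A\|_F^2$, and its map is
\[
\Psi(p)=(\Phi p,\ \sigma(Ap),\ b),\qquad \Phi p\in L^2(\mu).
\]
An \emph{ideal network} starts from a configuration $\psi_0:\cY\to\R^N$ with the Gram matrix of $\phi_0$. At each layer, $\psi_\ell:\cY\to\R^N$ is any configuration with the Gram matrix of $\Psi_\ell\circ\psi_{\ell-1}$. The output is $\ip{\bar v}{\psi_L}$, at an additional cost $|\bar v|^2/2$.

\begin{lemma}[Passage to finite width]\label{lem:transfer}
Suppose an ideal network has output $f$ and cost $R$, and that $\mu_\ell(|w|^4)\le CN^2$. Suppose that $L$, $R$, the number of rows of each $A_\ell$, and all products $\prod_{i\le\ell\le j}\Lip\Psi_\ell$ are at most $K$, where $K\ge2$. If $n\ge(NK/\eta)^C$, then $\PP(\max_\cY|H_n-f|\le\eta)\ge e^{-n(R+1/L)}$.
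\end{lemma}

\begin{proof}
Let $\Delta_\ell$ be the Bures distance between the Gram matrices of $\phi_\ell$ and $\psi_\ell$. Let $\tilde\psi_\ell$ be a realization of the former in $\R^N$ at distance $\Delta_\ell$ from $\psi_\ell$. Under the prior, the preactivations of layer $\ell$ can be generated as $\ip{w_j}{\tilde\psi_{\ell-1}(x)}$, with fresh independent $w_j\sim\gamma$. The output can be generated likewise.

Define a product law $Q$ on these vectors. In each layer, let $w_j\sim\mathcal N(\sqrt nA_j,\mathrm{Id})$ for each row $A_j$ of $A_\ell$, and let the remaining $w_j$ have law $\mu_\ell$. Give the output vector the law $\mathcal N(\sqrt n\bar v,\mathrm{Id})$. Then $\KL(Q\|\PP)\le nR$.

Under $Q$ and given the past, each Gram entry of $\phi_\ell$ differs in $L^1$ from that of $\Psi_\ell\circ\tilde\psi_{\ell-1}$ by at most $(NK)^Cn^{-1/2}\max|\tilde\psi_{\ell-1}|^2$. Also $|\psi_\ell|\le K^C$, because $|\Psi(p)|\le|p|\Lip\Psi+1$. The triangle inequality therefore gives
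\[
\EE_Q\Delta_\ell\le\Lip\Psi_\ell\cdot\EE_Q\Delta_{\ell-1}+(NK)^Cn^{-1/4}(1+\EE_Q\Delta_{\ell-1}),\qquad\Delta_0=0 .
\]
By induction $\EE_Q\Delta_L\le(NK)^Cn^{-1/4}$, and a bound of the same form follows for $\EE_Q\max_\cY|H_n-f|$. The event in the statement thus has $Q$-probability at least $1-1/(4L(R+1))$. The second entropy inequality concludes the proof.
\end{proof}

\subsection{Computing and transmitting a signal}

For a vector-valued function $F$, let $\|F\|_\psi$ be the least Frobenius norm of a matrix $V$ with $F=V\psi$.

\emph{Computing layers.} Suppose $F=V\psi$ with $\|V\|_F\le r$. The layer $(\gamma,tV/r)$, said to have \emph{strength} $t$, costs at most $t^2/2$ and has $(\Lip\Psi)^2\le a/2+at^2$. In the next configuration $\psi'$,
\[
\|MF_+\|_{\psi'}\le\|M\|_F\,r/(t\sqrt a)\qquad\text{for every matrix }M .
\]
So $D$ such layers compute the teacher. Since $f=f_+-(-f)_+$, a further layer can pass $f$ on, multiplying its norm by at most $2/(t\sqrt a)$.

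\emph{Wires.} Put $g(s)=as^3/(1+s)$ and $j(s)=\frac12s(s-1)-\log\frac{1+s}2$. In the ordered case $g(\rho)=1$ and $j(\rho)=\Lambda$.

\begin{lemma}\label{lem:wire}
Let $1<s\le C$, $\|f\|_\psi<\infty$ and $\operatorname{diam}\psi\le c_0e^{-B}|\psi(x_0)|$, with $c_0$ small. There is a layer of cost $j(s)$ with $(\Lip\Psi)^2\le g(s)$ and
\[
\|f\|_{\psi'}^2\le\frac{\|f\|_\psi^2}{g(s)(1-1/(2L))} .
\]
\end{lemma}

\begin{proof}
Write $f=r\ip e\psi$ with $|e|=1$ and $r=\|f\|_\psi$. Since $f(x_0)=0$, we may take $e\perp\psi(x_0)$. By homogeneity assume $|\psi(x_0)|=1$, and put $\theta=\operatorname{diam}\psi$. Split $w=(w_0,w_1,w')$ along $\psi(x_0)$, $e$ and their complement. Take $A=0$ and
\[
\frac{d\mu}{d\gamma}=\frac2{1+s}\exp\Big(\frac{1-s^{-2}}2w_1^2\,\mathbf 1_{w_0>0}\Big).
\]
The event $w_0>0$ has probability $s/(1+s)$. Given this event, the three components are independent, $w_0$ is half-normal, and $w_1\sim\mathcal N(0,s^2)$. Hence $\KL(\mu\|\gamma)=j(s)$. The first entropy inequality and \eqref{eq:mgf} with $\tau=0$ give $\mu(\mathsf d_{p,q})\le g(s)$.

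Let $Y=\theta|w_1|+\max_x|\ip{w'}{\psi(x)}|$ and $\chi=\mathbf 1_{w_0>2Y}$. Where $\chi=1$, every $\ip w{\psi(x)}$ is positive. Both $\chi$ and $\mu$ are even in $w_1$, so
\[
\mu\big(w_1\chi\,\Phi\psi(x)\big)=\sqrt a\,\mu(w_1^2\chi)\ip e{\psi(x)} .
\]
Thus $\|f\|_{\psi'}^2\le r^2/(a\mu(w_1^2\chi))$. Finally, the half-normal density is bounded, which gives
\[
a\mu(w_1^2\chi)\ge g(s)-C\mu(w_1^2Y)\ge g(s)\big(1-C\theta\sqrt{\log N}\big)\ge g(s)\big(1-1/(2L)\big).\qedhere
\]
\end{proof}

\subsection{The construction}

We build an ideal network of cost at most $R_L(CB)$ that satisfies Lemma~\ref{lem:transfer} with $K=e^{CB}$. This suffices, because
\begin{equation}\label{eq:slack}
R_L(B+1)\ge R_L(B)+1/L\qquad(B\ge1).
\end{equation}
The product of the Frobenius norms of the teacher is at most $e^{CB}$. Let $C_0$ be a large constant.

\emph{Case $L\le C_0B$.} Use $L$ computing layers of strength $t=e^{CB/L}$. For large $C$, depending on $C_0$, the final norm of $f$ is at most $1$. The cost is at most $Lt^2\le R_L(C'B)$.

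\emph{Ordered prior, $L>C_0B$.} Fix $t>0$ with $a/2+at^2<1$. Using $O(B)$ computing layers of this strength, we obtain $\|f\|_\psi\le e^{CB}$ and $\operatorname{diam}\psi\le c_0e^{-B}$. Continue with wires at $s=\rho$. They do not increase the diameter, and the bias ensures $|\psi(x_0)|\ge1$, so Lemma~\ref{lem:wire} keeps applying. Together they at most double $\|f\|_\psi^2$. Reserve the last $O(B)$ layers for computing layers of strength $4/\sqrt a$. Each halves the norm, which ends below $1$. The total cost is at most $\Lambda L+CB$.

\emph{Critical prior, $L>C_0B$.} The first $\lfloor L/3\rfloor$ layers align the inputs. Put $\xi(x,x')=\frac12\ip{\phi_0(x)}{\phi_0(x')}$. We maintain a Gram matrix $k(\xi)$, where $k$ is a power series with nonnegative coefficients, starting from $k(\xi)=2\xi$. Realize it with first coordinate identically $\sqrt{k(0)}$. Let $\mu$ be Gaussian, with variance $1+u$ in that coordinate and $1$ in the others, where $u=C_2B/L$. The layer $(\mu,0)$ costs $O(u^2)$, has $(\Lip\Psi)^2\le1+u$, and does not increase the diameter. It replaces $k$ by
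\[
q\,T\big((k+uk(0))/q\big),\qquad q=k(1)+uk(0).
\]
Let $\cos\theta_i$ be the value of $k(0)/k(1)$ after $i$ layers. Then $\cos\theta_{i+1}\ge T(\cos\theta_i)\ge1/\pi$, and \eqref{eq:arc} gives $\theta_i\le\min(\pi/2,C/(i+1))$. The coefficient $k'(0)$ is multiplied by at least $1-\theta_i/\pi$ at each step. After the first step, $k(1)$ is multiplied by at least $1+u/\pi$. At the end, therefore, $k(\xi)\succeq L^{-C}\xi$ and $|\psi(x_0)|\ge e^{cC_2B}$.

Next use $D$ computing layers of strength $L^{-1/2}$. They cost at most $D/L$, keep the diameter bounded, and give $\|f\|_\psi\le e^{C_1B}$ with $C_1$ independent of $C_2$.

Fill the remaining $L'\ge L/3$ layers with wires such that $g(s)^{L'}=2Le^{2C_1B}$. Here $s-1=O(B/L)$, so each costs $O(B^2/L^2)$. The diameter stays below $e^{CB}$, with $C$ independent of $C_2$. No layer decreases $|\psi(x_0)|$; for wires this is because $s/(1+s)\ge\frac12$. Lemma~\ref{lem:wire} thus applies throughout if we choose $C_2$, and then $C_0$, large. We end with $\|f\|_\psi^2\le1/L$, at total cost $O(B^2/L)$.

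In all three cases, the stated Lipschitz bounds have partial products at most $e^{CB}$, and the fourth moments are $O(N^2)$. \qed

\section{Proof of Theorem~\ref{thm:prior}}

Put $R=R_L(B)\le e^{CB}$. We choose large constants $C_0,C_1,C_2$, in this order, and take
\[
\eta=e^{-C_1B},\qquad N_*=\lceil32(R+1)/\eta^2\rceil,\qquad n\ge e^{C_2B}.
\]
The bounds below on Lipschitz constants, feature norms and numbers of cells do not depend on $C_1$ or $C_2$.

\subsection{A few inputs determine all the others}

For $\cS\subseteq\cX$ with $|\cS|\le2N_*$, let $V_\ell=\operatorname{span}\phi_\ell(\cS)$, with orthogonal projection $P_\ell$. The map $\pi_\ell(\varphi)=(P_\ell\varphi,|\varphi-P_\ell\varphi|)$ is $1$-Lipschitz on any Hilbert space containing $V_\ell$. The \emph{state} of an input $x$ is
\[
y_\ell(x)=(u_\ell,r_\ell)=\pi_\ell(\phi_\ell(x))\in V_\ell\oplus\R .
\]
Let $\nu_\ell$ be the law of a pair $(j,Z)$, where $j$ is uniform in $\{1,\dots,n\}$ and $Z$ is an independent standard Gaussian. To this pair attach the vector $w=(P_{\ell-1}W_{\ell,j},Z)$, where $W_{\ell,j}$ is the $j$-th row of $W_\ell$. Embed $\R^{n+1}$ isometrically in $L^2(\nu_\ell)\oplus\R$ by $\varphi\mapsto(\sqrt n\varphi_j,\varphi_{n+1})$. The \emph{reduced layer} is
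\[
F_\ell(y)=\pi_\ell(\Phi y,b),\qquad y\in V_{\ell-1}\oplus\R .
\]
Say that $\cS$ \emph{predicts} $x$ if
\begin{equation}\label{eq:pred}
|y_\ell-F_\ell(y_{\ell-1})|\le\eta r_{\ell-1}\quad(1\le\ell\le L),\qquad|H_n(x)-\ip v{u_L}|\le\eta r_L .
\end{equation}

\begin{lemma}\label{lem:land}
Outside an event of probability $\frac12e^{-nR}$, every set of at most $N_*$ inputs is contained in a set of at most $2N_*$ inputs that predicts every $x\in\cX$.
\end{lemma}

\begin{proof}
Fix $\cS$ and $x$. Let $\mathcal G_\cS$ be the $\sigma$-field generated by all preactivations and outputs on $\cS$. It determines the reduced layers. We can generate the weights as $W_\ell=W'_\ell P_{\ell-1}+W_\ell''(\mathrm{Id}-P_{\ell-1})$ with independent Gaussian matrices, and similarly for $v$. Then $\mathcal G_\cS$ depends only on the primed variables. So, given $\mathcal G_\cS$ and the earlier layers,
\[
\phi_\ell(x)=\big(n^{-1/2}\sigma(W_\ell u_{\ell-1}+r\mathbf Z),b\big),\qquad r=r_{\ell-1},\quad\mathbf Z\sim\mathcal N(0,\mathrm{Id}_n).
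\]
Hence $y_\ell$ is an $r\sqrt{2/n}$-Lipschitz function of $\mathbf Z$, with total variance $\mathsf v\le2r^2(2N_*+1)/n$. By definition,
\[
F_\ell(y_{\ell-1})=\big(\EE u_\ell,\sqrt{(\EE r_\ell)^2+\mathsf v}\,\big).
\]
The expected error in \eqref{eq:pred} is thus at most $2\sqrt{\mathsf v}\le\eta r/2$. The error at the output is $\mathcal N(0,r_L^2/n)$. By concentration, the probability given $\mathcal G_\cS$ that $\cS$ fails to predict $x$ is at most $(L+2)e^{-n\eta^2/16}$. This failure is $\mathcal G_{\cS\cup\{x\}}$-measurable.

If the conclusion is false, we can start from some set and add $N_*$ unpredicted inputs, one after another. Multiply the conditional probabilities and sum over all starting sets and sequences. The result is at most
\[
\big(2|\cX|^2(L+2)e^{-n\eta^2/16}\big)^{N_*}\le e^{-n(R+1)} .\qedhere
\]
\end{proof}

\subsection{The cost of a layer}

We assign to each layer a cost $J_\ell\ge0$ such that, given the earlier layers,
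\begin{equation}\label{eq:tail}
\PP(nJ_\ell>t)\le Ke^{-t},\qquad\text{where }\log K\le e^{C(C_1)B}.
\end{equation}

\emph{Both priors.} Let $\omega_\ell$ be the supremum of
\[
\big|(\nu_\ell-\gamma)\big(\chi_p\chi_q\ip we^2\big)\big|
\]
over $|\cS|\le2N_*$ and unit vectors $p,q,e\in V_{\ell-1}\oplus\R$. This is a quadratic form in $e$, so a $\frac14$-net of vectors $e$ suffices up to a factor $2$. If $p',q'$ are the points of a $\zeta$-net nearest to $p,q$, then $\chi_p\chi_q$ lies between the indicators of the two sets
\[
\{\ip w{p'}>\pm\zeta|w|,\ \ip w{q'}>\pm\zeta|w|\}.
\]
These sets differ by Gaussian measure at most $C\zeta\sqrt{N_*}$. Take $\zeta=c/(L^2\sqrt{N_*})$. By Cauchy--Schwarz, the Gaussian integral of $\ip we^2$ over their difference is at most $1/(2L)$. Now apply Bernstein's inequality and a union bound over the nets and over $\cS$. It follows that the least $J_\ell\ge0$ satisfying
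\begin{equation}\label{eq:omega}
\omega_\ell\le1/L+C(\sqrt{J_\ell}+J_\ell)
\end{equation}
obeys \eqref{eq:tail}. Squaring \eqref{eq:diff} gives
\begin{equation}\label{eq:dev}
|\nu_\ell(\mathsf d_{p,q})-\gamma(\mathsf d_{p,q})|\le2\omega_\ell .
\end{equation}
So $F_\ell$ is $\sqrt{1+2\omega_\ell}$-Lipschitz. By including any two inputs in $\cS$, so is the true layer on $\phi_{\ell-1}(\cX)\cup\{0\}$.

\emph{Ordered prior.} Here we enlarge $J_\ell$ to record sharp constants. For distinct $p,q\in\phi_{\ell-1}(\cX)$, let $X$ be the mean of $\mathsf d_{p,q}$ over the rows of $W_\ell$, and let $X'=|W_\ell(p-q)|^2/(n|p-q|^2)$. Since $\lambda=(1-\rho^{-2})/(2a)$, inequality \eqref{eq:mgf} gives $\EE e^{n(\lambda X-\tau(X'-1))}\le e^{n\mathsf m(\tau)}$, where
\[
\mathsf m(\tau)=\tau+\log\frac{(\rho^{-2}+2\tau)^{-1/2}+(1+2\tau)^{-1/2}}2 .
\]
We have $\mathsf m(0)=\lambda-\Lambda>0$ and $\mathsf m'(0)=\rho-\rho^2<0$. Fix $\tau>0$ with $\mathsf m(\tau)<\mathsf m(0)$.

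For a small constant $\epsilon>0$, let $\mathcal A$ be the set of matrices for which $X'\le1+\epsilon$ for all pairs. Its Gaussian measure is at least $\frac12$. Write $W_\ell=\bar W+\sqrt n\,\Xi$, where $\bar W$ is a nearest point of $\mathcal A$. Replace $J_\ell$ by the maximum, over all pairs, of
\[
J_\ell,\qquad\tfrac12\|\Xi\|_F^2,\qquad\lambda X-\mathsf m(0),\qquad\lambda X-\tau(X'-1)-\mathsf m(\tau).
\]
By concentration and Markov's inequality, \eqref{eq:tail} still holds.

Put $G_\ell=1+(J_\ell-\Lambda)/\lambda\ge\mathsf m(0)/\lambda$. Note that $X'\le(1+\epsilon)^2+(1+1/\epsilon)|\Xi(p-q)|^2/|p-q|^2$. For small $\epsilon$, there is therefore a constant $0<c_*\le\mathsf m(0)/(2\lambda)$ such that the images $\hat p,\hat q$ of $p,q$ under the layer satisfy
\begin{align}
|\hat p-\hat q|^2&\le G_\ell|p-q|^2,\label{eq:gain}\\
|\hat p-\hat q|^2&\le(G_\ell-2c_*)|p-q|^2+C|\Xi(p-q)|^2 .\label{eq:squeeze}
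\end{align}

\emph{The total cost.} For the output put $J_{L+1}=\frac12(|v|-2)_+^2$, which also obeys \eqref{eq:tail}. That bound implies $\EE e^{(1-u)nJ_\ell}\le K/u$ conditionally, for $0<u<1$. Take $u=1/(2LR+2)$ and apply Markov's inequality. Outside an event of probability $(K/u)^{L+1}e^{-nR-n/(2L)}\le\frac12e^{-nR}$,
\begin{equation}\label{eq:budget}
\sum_{\ell\le L+1}J_\ell\le R+1/L .
\end{equation}
From now on we fix a network satisfying \eqref{eq:budget} and the conclusion of Lemma~\ref{lem:land}. Statements about circuits refer to the cube.

\subsection{Evaluating a reduced layer}\label{app:eval}

We claim that, on arguments of size $e^{O(B)}$, $F_\ell$ can be evaluated to any accuracy $e^{-O(B)}$ in $O(1)$ stages, however large $n$ is.

Let $(e_i,c_i)$ be an orthonormal basis of $V_\ell\subseteq L^2(\nu_\ell)\oplus\R$, and put $\varphi=\Phi y$. The coordinates of $F_\ell(y)$ are
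\[
u^i=\nu_\ell(e_i\varphi)+bc_i,\qquad r=\big(\nu_\ell(\varphi^2)+b^2-|u|^2\big)^{1/2}.
\]
Let $\varrho=|w|^2+\sum_ie_i^2$ and $A=\nu_\ell(\varrho)\le(2N_*+1)(2+2\omega_\ell)=e^{O(B)}$. Under the law $\varrho\nu_\ell/A$, the required integrals are the means of $Ae_i\varphi/\varrho$ and $A\varphi^2/\varrho$. These variables are bounded by $CA(1+|y|)^2$.

There are $\exp(e^{O(B)})$ fixed-point arguments. By Hoeffding's inequality, a single sample of size $e^{O(B)}$ approximates all the integrals at all these arguments. Hardwire this sample. Each summand is a scalar function of a linear form with coefficients $w/\sqrt\varrho$. The final square root at most doubles the number of bits needed. This proves the claim.

The initial state $y_0(x)$ also takes $O(1)$ stages. Now suppose $\prod_{\ell\le k}(1+2\omega_\ell)\le e^{CB}$. Then the features up to layer $k$ have norm at most $e^{CB}$, and errors are amplified by at most $e^{CB}$. By \eqref{eq:pred},
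\begin{equation}\label{eq:sim}
y_k(x)\text{ can be computed within }\eta e^{CB}\text{ in }O(k)\text{ stages.}
\end{equation}

\emph{Case $L\le C_0B$.} By \eqref{eq:omega}, \eqref{eq:budget} and the AM--GM inequality,
\[
(1+|v|^2)\prod_{\ell\le L}(1+2\omega_\ell)\le\prod_{\ell\le L+1}C(1+J_\ell)\le(Ce^{2B/L})^{L+1}\le e^{CB}.
\]
This gives the Lipschitz bound. By \eqref{eq:sim} with $k=L$ and by \eqref{eq:pred}, we can compute $H_n$ within $e^{-B}/2$ in depth $O(B^2)$. Comparing the result with $t+e^{-B}/2$ proves the theorem in this case. In what follows, $L>C_0B$.

\subsection{The ordered prior: later layers are a lookup table}

Put $G_{L+1}=1+J_{L+1}/\lambda$, so that $|v|^2\le CG_{L+1}$, and let $\Gamma=\prod_{\ell\le L+1}G_\ell$. The budget gives $\sum(G_\ell-1)\le3B/\lambda$, hence $\Gamma\le e^{3B/\lambda}$. By \eqref{eq:gain},
\[
|H_n(x)-H_n(x')|^2\le C\Gamma|x-x'|^2/d ,
\]
which is the Lipschitz bound. If $\Gamma\le ce^{-2B}$, then $H_n$ oscillates by at most $e^{-B}$ and constant circuits suffice.

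Otherwise $\sum(G_\ell-1-\log G_\ell)\le CB$. The summands are nonnegative, and $G\le2+2(G-1-\log G)$. For $k=\lceil C_0B\rceil\le L$, we deduce
\[
\sum_{\ell\le k}G_\ell\le2k+CB\le3k,\qquad\sum_{\ell\le k}J_\ell\le3\lambda k .
\]
In particular \eqref{eq:sim} applies to this $k$.

Consider a subset of $\phi_{\ell-1}(\cX)$ of diameter at most $r$. By Sudakov's inequality, it splits into at most $e^{CJ_\ell}$ pieces on each of which the last term of \eqref{eq:squeeze} is at most $c_*r^2$. The image of each piece has squared diameter at most $(G_\ell-c_*)r^2$. Iterating, we split $\phi_k(\cX)$ into at most $e^{Ck}$ cells of diameter at most $r_*$, where $r_*^2=4\prod_{\ell\le k}(G_\ell-c_*)$.

The map $\phi_k(x)\mapsto H_n(x)$ is $K_*$-Lipschitz, with $K_*^2=C\Gamma/\prod_{\ell\le k}G_\ell\le e^{CB}$. Since $\sum_{\ell\le k}1/G_\ell\ge k/3$,
\[
K_*^2r_*^2\le C\Gamma\prod_{\ell\le k}(1-c_*/G_\ell)\le C\Gamma e^{-c_*k/3}\le e^{-2B}/16
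\]
when $C_0$ is large.

Choose one input from each cell, and extend these representatives to a set $\cS$ by Lemma~\ref{lem:land}. For $x'\in\cS$ we have $|\phi_k(x)-\phi_k(x')|=|y_k(x)-y_k(x')|$. The circuit computes $y_k(x)$ and all these distances. A tournament of $O(B)$ stages then finds a representative $x'$ within distance $r_*+e^{-B}/(4K_*)$. It satisfies $|H_n(x)-H_n(x')|\le e^{-B}/2$. The circuit outputs the hardwired bit $\mathbf 1\{H_n(x')>t+e^{-B}/2\}$. Its size is $e^{O(B)}$ and its depth is $O(B^2)$.

\subsection{The critical prior: all layers run in parallel}

Now $\sum J_\ell\le5B^2/L$. By \eqref{eq:omega} and Cauchy--Schwarz, $\sum\omega_\ell\le CB$. Moreover, at most $CB^2/L$ layers have $\omega_\ell>\frac14$. Thus $H_n$ is $e^{CB}$-Lipschitz, and $|v|$ and all feature norms are at most $e^{CB}$. If $\phi_L\equiv0$ there is nothing more to prove. Otherwise fix $x_0\in\cX$ with $\phi_L(x_0)\ne0$. Since $b=0$, none of its earlier features vanishes.

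\emph{The angles are summable.} Let $\theta_\ell\le\pi/2$ be the largest angle between $\phi_\ell(x_0)$ and a nonzero $\phi_\ell(x)$, and put $\delta_\ell=2\sin(\theta_\ell/2)$. Two vectors $\varphi,\varphi'$ at angle $\theta$ satisfy $4\sin^2(\theta/2)\le|\varphi-\varphi'|^2/(|\varphi||\varphi'|)$. Apply this to the images of normalized features, and use \eqref{eq:arc} and \eqref{eq:dev}. If $\omega_\ell\le\frac14$, we get
\[
\delta_\ell\le\delta_{\ell-1}\exp(-c\delta_{\ell-1}+C\omega_\ell).
\]
For small $c$, the quantity $\bar\delta_\ell=\max(\delta_\ell,B/L)$ then satisfies
\[
\log(\bar\delta_\ell/\bar\delta_{\ell-1})\le-c\delta_{\ell-1}+C\omega_\ell+2cB/L .
\]
In the other layers this holds with an additional term $\log(CL/B)$. Summing and using $\log L\le B$, we find
\begin{equation}\label{eq:angles}
\sum_{\ell<L}\delta_\ell\le CB+C(1+B^2/L)\log(CL/B)\le CB .
\end{equation}

\emph{Each layer is almost linear.} Take a set $\cS\ni x_0$ from Lemma~\ref{lem:land}. All states $y_\ell(x)$ lie in the convex circular cone $\mathcal K_\ell$ with axis $y_\ell(x_0)$ and half-angle $\theta_\ell$. In layer $\ell$, put $\chi=\chi_{y_{\ell-1}(x_0)}$ and
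\[
Uy=\sqrt2\,\chi\ip wy,\qquad\mathcal R(z)=\Phi z-Uz,\qquad\tilde F_\ell(y,z)=\pi_\ell(Uy+\mathcal R(z),0).
\]
Then $\tilde F_\ell(y,y)=F_\ell(y)$ and $\|Uy\|^2\le(1+2\omega_\ell)|y|^2$.

For nonzero $p\in\mathcal K_{\ell-1}$, the set $\{\chi_p\ne\chi\}$ is a double wedge of angle at most $\theta_{\ell-1}$. Its indicator is $\chi_p+\chi-2\chi_p\chi$. Hence, for unit $e$,
\[
\nu_\ell\big(|\chi_p-\chi|\ip we^2\big)\le C\delta_{\ell-1}+4\omega_\ell .
\]
By \eqref{eq:diff}, $\mathcal R(z)-\mathcal R(z')=\sqrt2\ip w{z-z'}\int_0^1(\chi_{z_t}-\chi)\,dt$. With Cauchy--Schwarz, the wedge bound controls both the squared norm of this difference and its inner product with $U(y-y')$. For $z,z'\in\mathcal K_{\ell-1}$ and all $y,y'$, we obtain
\begin{equation}\label{eq:picard}
|\tilde F_\ell(y,z)-\tilde F_\ell(y',z')|^2\le(1+\epsilon_\ell)|y-y'|^2+\epsilon_\ell|z-z'|^2,
\end{equation}
where $\epsilon_\ell=C(\delta_{\ell-1}+\omega_\ell)$. By \eqref{eq:angles}, $\sum\epsilon_\ell\le CB$.

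\emph{Picard iteration.} Start from $y^{(0)}_\ell=0$. In sweep $i\ge1$, set $y_0^{(i)}=y_0(x)$ and solve, up to rounding,
\[
y_\ell^{(i)}=\tilde F_\ell\big(y_{\ell-1}^{(i)},z_{\ell-1}\big),\qquad z_{\ell-1}=\text{projection of }y_{\ell-1}^{(i-1)}\text{ onto }\mathcal K_{\ell-1}.
\]
Let $\zeta\le\eta e^{CB}$ bound the sum of the rounding error and the error \eqref{eq:pred} in one layer. Projections onto convex sets are $1$-Lipschitz. So \eqref{eq:picard} and induction on $i$ and $\ell$ give
\[
|y_\ell^{(i)}-y_\ell(x)|\le\Big(2^{-i}\max_j|y_j(x)|+(\ell+1)\zeta\Big)\prod_{j\le\ell}\sqrt{1+5\epsilon_j}.
\]
All iterates therefore have size $e^{O(B)}$, and $O(B)$ sweeps determine $H_n(x)$ within $e^{-B}/2$.

It remains to implement a sweep. All the $z_\ell$ take $O(1)$ stages. The argument of Appendix~\ref{app:eval} applies to $\tilde F_\ell$, with $\varphi=U(y-z)+\Phi z$, which involves two linear forms.

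Since $x_0\in\cS$, the gate $\chi$ does not depend on $Z$, so $U(0,r)$ is orthogonal to $V_\ell$. The first components thus obey the linear recursion
\[
u_\ell=P_\ell U(u_{\ell-1},0)+P_\ell\mathcal R(z_{\ell-1}).
\]
The products of its matrices do not depend on $x$ and have norm at most $e^{CB}$. Hardwiring them gives all the $u_\ell$ in $O(1)$ stages.

Given the $u_\ell$ and $z_\ell$, each $r_\ell$ is a function of the single number $r_{\ell-1}$. Tabulate these $L$ functions in parallel at all $e^{O(B)}$ fixed-point arguments. Balanced binary trees of table compositions then give all the $r_\ell$ in $O(\log L)$ stages.

A sweep therefore has depth $O(B^2)$. The whole circuit, with its final comparison, has depth $O(B^3)$ and size $e^{O(B)}$. \qed

\section{Proofs of the rate and posterior statements}

The Lipschitz and shallowness properties define closed subsets of $\R^\cX$. So \eqref{eq:rate} and Theorem~\ref{thm:prior} show that every $h$ with $I_L(h)<R_L(B)$, $B\ge B_0$, satisfies the conclusions of that theorem. Likewise, Proposition~\ref{prop:mass} with $\cY=\cX$ gives $I_L(f)\le R_L(CB)$ for the teachers considered there.

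\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Apply the first observation with $B=\mathcal C_L(f)+B_0$ and threshold $t=0$. For the converse, a circuit of depth $D$ has at most $2^D$ relevant gates. It is therefore a teacher of depth $D$ and size $C(2^D+d)$, and the second observation applies.
\end{proof}

\begin{lemma}\label{lem:post}
Suppose a teacher $f$ of depth $D\le L$ and size $S$ interpolates the data. Let $B\ge B_0+D\log(2SL)$ and $(me^B)^C\le n\le\infty$. With probability at least $1-2e^{-n/(2L)}$, a posterior draw $h$ is $e^{CB}$-Lipschitz, satisfies $\cL(h)\le e^{CB}$ and, on the cube, is $(CB,e^{-B})$-shallow.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:mass} to the training inputs, with $\eta=(mL)^{-1/2}$. It gives
\[
\EE e^{-n\cL(H_n)}\ge\exp\big(-nR_L(CB)-n/(2L)\big).
\]
Put $R'=R_L(CB+1)\le e^{C'B}$. The integral of $e^{-n\cL}$ over the exceptional event of Theorem~\ref{thm:prior}, at level $CB+1$, is at most $e^{-nR'}$. The same holds for the event $\{\cL>R'\}$. Divide by the normalizing constant and use \eqref{eq:slack}. For $n=\infty$, it suffices to note that $I_L(h)+\cL(h)\le I_L(f)<R'$.
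\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Replace the labels at each repeated input by their average $\bar y$. This changes $\cL$ only by a constant. The function $\sum_{x'}\bar y(x')(\ip x{x'}-d+1)_+$, summed over distinct training inputs, interpolates the new labels. It is a teacher of depth $1$ and size $m+d$. Apply Lemma~\ref{lem:post} with $B=C\log\bar m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(i) By Theorem~\ref{thm:post}, for every $P$ some $(C\log\bar m,\frac12)$-shallow $h$ has $P(fh\le\frac12)\le\frac1{10}$. Its circuit at threshold $0$ agrees with $f$ with probability at least $\frac9{10}$. By the minimax theorem, some distribution on circuits of this size and depth is correct at every input with probability at least $\frac9{10}$. By Hoeffding's inequality and a union bound, the majority of some $O(d)$ of these circuits is correct everywhere. The majority adds depth $O(\log 2d)$.

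(ii) Apply Lemma~\ref{lem:post} with $B=CD\log(2SdL)\ge3$. Let $c_+$ and $c_-$ be the circuits of $h$ at thresholds $\frac58$ and $-\frac34$. Put
\[
A=\{f=1,\ c_+=0\}\cup\{f=-1,\ c_-=1\}.
\]
Then $\{fh\le\frac12\}\subseteq A\subseteq\{fh\le\frac34\}$, so at most $32\cL(h)\le e^{CB}$ examples lie in $A$. Counting circuits shows that $A$ belongs to a fixed family of at most $\exp(e^{CB})$ sets. By Hoeffding's inequality, with probability at least $\frac78$ all their empirical frequencies are within $e^{CB}/\sqrt m$ of their probabilities. Hence $P(A)\le\frac1{10}$ once $m\ge e^{C'B}$.

(iii) After padding and rescaling, $f$ is realized exactly by \eqref{eq:net} with parameters bounded by $(2nd)^C$. Changing each parameter by at most $\zeta\le1$ changes $H_n$ by at most $\zeta(2nd)^{CL}$. The event $\|H_n-f\|_\infty\le(nm)^{-1/2}$ therefore gives, for every sample,
\[
\EE e^{-n\cL(H_n)}\ge\exp\big(-(2ndL)^C\log(2m)\big).
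\]
For a fixed $h$ with $P(fh\le\frac12)>\frac1{10}$, the mean of $e^{-n\cL(h)}$ over the sample is at most $(1-\frac1{10}(1-e^{-1/8}))^m\le e^{-cm}$. By Fubini's theorem, the expected posterior mass of such $h$ is at most $\exp((2ndL)^C\log(2m)-cm)$. This is below $\frac14$ for $m\ge(2ndL)^{C'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\mathsf T(t)=2t_+-4(t-\frac12)_+$. The target equals $1-2\mathsf T^{\circ L}(t)$, a teacher of depth $L$ and size $8$. Theorem~\ref{thm:learn}(iii) gives the upper bound.

For the lower bound, suppose that $\min(n,2^L)\ge(2mL)^{C'}$ with $C'$ large. Two independent inputs satisfy $0<|t-t'|\le\Delta$ with probability at most $2\Delta$. So, with probability at least $\frac34$, distinct training values of $t$ are more than $1/(4m^2)$ apart. Their piecewise linear interpolant is then a teacher of depth $1$ and size $Cm^2$.

Here $B_0\le C\log(2L)$. By Lemma~\ref{lem:post}, a posterior draw $h$ is then $(2mL)^C$-Lipschitz with probability at least $\frac34$. Neighbouring inputs are within $2^{1-L}$ of each other, so the values of $h$ on them differ by at most $1$. Their labels are opposite, so $fh\le\frac12$ at one of the two. Thus $P(fh\le\frac12)\ge\frac12$ with probability at least $\frac12$, and the network does not learn the target.
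\end{proof}

\end{document}
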